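# More Noise, Less Damage: The Privacy–Utility–Security Region of Long Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—An attacker who controls a differentially private sensor can hide false data in its noise. We determine how much of this damage is unavoidable when the mechanism and the anomaly detector are designed together. We study real-time release of long streams under $(\epsilon,\delta)$-differential privacy, with $\epsilon\le1$ and $0<\delta\le\epsilon/10^4$, where one user may affect every reading. The detector knows the true readings but shares no secret with the mechanism. For every sensitivity set, we find the achievable pairs of root-mean-square error and undetected bias, up to absolute constants. Without public randomness, the bias is at least of the order of the optimal error. With a public random string, which the attacker also sees, the optimal bias is *inversely* proportional to the permitted error.**

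## I. Introduction

Traffic monitors and smart meters publish data that people and controllers act on immediately. **Differential privacy** (DP) [2] protects the users behind these data by adding noise. An anomaly detector must tolerate that noise, so it also tolerates false data that resemble it.

Giraldo, Cardenas, Kantarcioglu and Katz [1] formulated this problem and called for a study of the trade-off among **utility**, **privacy** and **security**. For a given noise distribution, they found the largest bias allowed by a Kullback–Leibler stealth constraint, together with a matching detector. In their analysis the bias grows with the noise. They state the defender's goal as the design of both the detector and the mechanism, but they optimize only the detector. This leaves open whether the vulnerability comes from privacy itself or from the usual mechanisms.

**Contributions.** We solve the joint design problem up to absolute constants, for long horizons and approximate DP, in the model of Section II. Let $r$ be the error and $B$ the undetected bias, both in units of the Gaussian noise level that privacy requires at unit sensitivity. If the system has a public random string, the achievable region is
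$$r^2\gtrsim\Phi_1(K),\qquad r\cdot B\gtrsim\Phi_2(K).$$
Here $\Phi_1$ and $\Phi_2$ are the values of two convex programs determined by the sensitivity set $K$. The first inequality is the familiar cost of privacy. The second is the trade-off with security. We establish the region in three steps.

1. We give an attack that proves the second inequality for every real-time mechanism and every detector, including those with memory.
2. We give a matching defense. Its noise is exactly Gaussian and it has no false alarms. At fixed privacy, permitting $m$ times more error divides its bias bound by $m$.
3. We show that without the public string, $B^2\gtrsim\Phi_1(K)$ however much error is permitted.

Section II states the model and the main theorem. Sections III and IV give the attack and the defense. Section V treats two variants, Section VI gives examples, Section VII discusses related work, and Section VIII concludes.

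## II. Motivation and Problem Statement

An informal example shows why more noise can help. A sensor reports one number in each of $T$ rounds. In each round, a grid of spacing $w$ is given a public random offset. The sensor adds secret noise of size $b\ll w$ to its reading and rounds the result to the grid.

The reading alone determines the report in all but about a fraction $b/w$ of the rounds. Only the remaining rounds leak information about a unit change, and each adds about $1/b^2$ to the variance of the privacy loss. The total is about $T/(bw)$, so privacy fixes the *product* $bw$.

The error is about $w$. An attacker who must send a possible report has a choice only in the ambiguous rounds, which gives her a bias of about $b$. We show that this exchange is optimal and find its form in every dimension.

### A. Problem Statement

The **readings** $\theta_1,\dots,\theta_T$ are arbitrary vectors in $\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. The sensitivity set $K\subset\mathbb R^d$ is compact, symmetric, and spans $\mathbb R^d$. Following [1, Definition 5.1], trajectories $\theta$ and $\theta'$ are *adjacent* if $\theta_t-\theta'_t\in K$ for every $t$.

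The **challenge** $\omega$ is a random string whose law the defender chooses. It is drawn independently of the readings and is known to everyone.

The **mechanism** $\mathcal M$ works in real time. It draws the report $Y_t\in\mathbb R^d$ from a probability kernel that depends on $\omega$, $\theta_{\le t}$ and $Y_{<t}$. Every causal algorithm with secret internal state induces such kernels. We require $(\epsilon,\delta)$-DP of everything public: for adjacent $\theta,\theta'$ and every event $E$,
$$\Pr_\theta[(\omega,Y)\in E]\le e^\epsilon\Pr_{\theta'}[(\omega,Y)\in E]+\delta .$$
The *error* of $\mathcal M$ is $\sup_\theta\big(\frac1T\sum_t\mathbb E|Y_t-\theta_t|^2\big)^{1/2}$.

The **detector** $\mathcal D$ is any randomized test of $(\theta,\omega,Y)$. It thus knows the true values, as does the detector in [1, Section IV]. It does not know the mechanism's secret coins. We write $P^{fa}$ for the probability of an alarm in an honest run, and require $P^{fa}\le\alpha$ for every $\theta$. A *defense* consists of the law of $\omega$ and such a pair $(\mathcal M,\mathcal D)$.

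### B. Adversary Model

The adversary $\mathcal A$ knows the defense, the readings and the challenge. She replaces the reports by values $Y^a_t$ of her choice. Let $\mathcal N$ be the event that no alarm is raised, and let $P^d=1-\Pr[\mathcal N]$. As in [1], the attack is *stealthy* if $P^d-P^{fa}\le\xi$.

**Goal of the Attacker.** She maximizes the root-mean-square bias
$$U(\mathcal A)=\Big(\frac1T\sum_{t}\big|\mathbb E[(Y^a_t-\theta_t)\mathbf 1_{\mathcal N}]\big|^2\Big)^{1/2}.$$
This is the mean shift of [1], aggregated over time as in their equation (30). Runs with an alarm count as no damage; otherwise a rare enormous report would make every defense useless. The expectation includes $\omega$, so $U$ measures progress toward a goal chosen independently of the challenge. The *impact* of a defense is the supremum of $U$ over all $\theta$ and all stealthy attacks.

**Goal of the Defender.** The defender wants small error and small impact. Throughout, we fix
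$$0<\epsilon\le1,\qquad 0<\delta\le\epsilon/10^4,\qquad 0\le\alpha\le\tfrac12,\qquad \xi\ge\alpha/2,$$
and put
$$L=\ln(\epsilon/\delta),\qquad \sigma=\sqrt{TL}/\epsilon .$$

*Definition 2.1:* A pair $r,B>0$ is *achievable* if, for all sufficiently large $T$, some defense has error at most $r\sigma$ and impact at most $B\sigma$.

Asymptotic notation refers to $T\to\infty$ with all other parameters fixed.

### C. Main Result

Call a matrix $V\succ0$ *feasible* if $v^\top V^{-1}v\le1$, or equivalently $V\succeq vv^\top$, for all $v\in K$. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues, and define
$$\|V\|_{2,1}=\sum_j\frac{\lambda_j}{\sqrt j},\qquad \Phi_1=\min_{V\text{ feasible}}\operatorname{tr}V,\qquad \Phi_2=\min_{V\text{ feasible}}\|V\|_{2,1}.$$
The Lorentz norm $\|\cdot\|_{2,1}$ is a nonnegative combination of Ky Fan norms. For finite $K$, both minima are therefore semidefinite programs.

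*Theorem 2.1:* There are absolute constants $c_0,C_0>0$ such that, for all $d$, $K$ and parameters as above:

1. Every achievable pair satisfies $r^2\ge c_0\Phi_1$ and $rB\ge c_0\Phi_2$.
2. Every pair with $r^2\ge C_0\Phi_1$ and $rB\ge C_0\Phi_2$ is achievable.
3. Without a challenge, $\min(r,B)^2\ge c_0\Phi_1$ is necessary and $\min(r,B)^2\ge C_0\Phi_1$ is sufficient.

The three parts are Theorems 3.1, 4.1 and 5.1.

The proofs use the *dyadic blocks* of a positive semidefinite matrix. Order an orthonormal eigenbasis $e_1,\dots,e_d$ by decreasing eigenvalue. For $i\ge0$ with $2^i\le d$, block $i$ is the span of the $e_j$ with $2^i\le j<2^{i+1}$. We will also use the following fact. For a nonincreasing sequence $x_j\ge0$ and $p\ge0$, grouping the indices $2^{i-1}<j\le2^i$ gives
$$\sum_i2^{i(1-p)}x_{2^i}\le2\sum_jj^{-p}x_j. \tag{1}$$

## III. Optimal Attack

The attacker fixes *goals* $u_1,\dots,u_T\in\mathbb R^d$. In round $t$ she draws two independent reports from the honest kernel, given the reports already sent. She sends the one with the larger inner product with $u_t$, breaking ties at random. We call this the **best-of-two attack**.

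If the goals are independent and symmetric random vectors, each draw is sent with probability $1/2$. Averaged over the goals, the transcript then has exactly its honest law. We will show that privacy forces the two draws to differ enough for the attack to be effective.

*Theorem 3.1:* Every achievable pair satisfies $r^2\ge c_0\Phi_1$ and $rB\ge c_0\Phi_2$.

### A. Two Reductions

It suffices to be stealthy on average.

*Lemma 3.1:* Suppose a defense has impact at most $B\sigma$. If a random pair $(\theta,\mathcal A)$ satisfies $\mathbb EP^d\le\alpha$, then $\mathbb E\,U(\mathcal A)\le6B\sigma$.

*Proof:* If $\alpha=0$, the attack is almost surely stealthy. Otherwise $\xi>0$. Fix $(\theta,\mathcal A)$. Run $\mathcal A$ with probability $q=\xi/(\xi+P^d)$, and behave honestly otherwise. Both this mixture and honest behavior are stealthy. The bias is linear in the mixture and $U$ is a norm of the bias, so $qU(\mathcal A)\le2B\sigma$. Hence $U(\mathcal A)\le2B\sigma(1+P^d/\xi)$. Take expectations and use $\alpha\le2\xi$. ∎

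Next we choose a hard distribution of changes to the readings.

*Lemma 3.2:* For each statement below, there is a symmetric, finitely supported law $\nu$ on $K$ whose matrix $\Gamma=\mathbb E_\nu vv^\top$ satisfies it.

(a) $\Phi_1\le(\operatorname{tr}\Gamma^{1/2})^2$.

(b) $\Phi_2\le8S^2$, where $S=\sum_i2^{-i/4}\operatorname{tr}(\Pi_i\Gamma^{1/2})$ and $\Pi_i$ projects onto dyadic block $i$ of $\Gamma$.

*Proof:* For either norm, homogeneity gives
$$\Phi=\inf_{V\succ0,\ \|V\|\le1}\ \max_\Gamma\ \operatorname{tr}(\Gamma V^{-1}),$$
where $\Gamma$ ranges over the compact convex hull of $\{vv^\top:v\in K\}$. The objective is convex in $V$ and linear in $\Gamma$. By Sion's minimax theorem, some $\Gamma$ satisfies $\Phi\le\|V\|\operatorname{tr}(\Gamma V^{-1})$ for all $V\succ0$. This $\Gamma$ comes from a finitely supported law, which we symmetrize.

For (a), let $V$ decrease to $\Gamma^{1/2}$.

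For (b), let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$, and let $V$ decrease to $\sum_i2^{i/4}\gamma_{2^i}^{1/2}\Pi_i$. We have $\|\Pi_i\|_{2,1}\le2\cdot2^{i/2}$ and $\operatorname{tr}(\Pi_i\Gamma)\le2^i\gamma_{2^i}$. With (1), this gives
$$\Phi_2\le2\Big(\sum_i2^{3i/4}\gamma_{2^i}^{1/2}\Big)^2\le8\Big(\sum_jj^{-1/4}\gamma_j^{1/2}\Big)^2\le8S^2.\qquad∎$$

### B. Privacy Forces Two Honest Reports to Differ

Fix such a law $\nu$, and let $k=\lfloor L/(2\epsilon)\rfloor$, so that $L/3\le k\epsilon\le L/2$. Take a cube so large that translating its uniform law by any vector of length at most $2k\max_{v\in K}|v|$ changes that law by at most $T^{-2}$ in total variation.

Consider the following experiment. Independently for each $t$, draw $x_t$ uniformly from the cube and $v_t$ from $\nu$. Run the mechanism on $\theta_t=x_t+kv_t$. We use this notation:

- $\mathbb E_t$ is expectation conditional on $\omega$ and $(x_s,v_s,Y_s)_{s<t}$.
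- $Z_t=(Y_t-\theta_t)/\sigma$.
- $J_t$ is the difference of two independent draws from the kernel of round $t$, divided by $\sigma$.
- A bar denotes an average over $t$.

*Lemma 3.3:* Let $\Pi_i$ be orthogonal projections that sum to the identity and commute with $\Gamma$. Given $w_i,\rho_i>0$, put $s_i=\sqrt{w_i}\operatorname{tr}(\Pi_i\Gamma^{1/2})$ and
$$a_t=\mathbb E_t\sum_is_i\Big(1+\frac{|\Pi_iZ_t|^2}{\rho_i^2}\Big)^{-3/2},\qquad b_t=\mathbb E_t\sum_iw_i\min(|\Pi_iJ_t|,2\rho_i)^2 .$$
With probability at least $0.97$,
$$\bar a\le6\sqrt{\bar b}+O(T^{-1/2}). \tag{2}$$
The error term is deterministic. It is uniform over $(\epsilon,\delta)$-DP mechanisms and over $\rho_i$ in a compact subset of $(0,\infty)$.

*Proof:* Condition on the past at round $t$. Let $p_x$ be the law of the next report when the past readings are $\theta_{<t}$ and the current reading is $x$. Let $q_x$ be the same law with past readings $x_{<t}$. Write $H(p,q)=\int(\sqrt p-\sqrt q)^2$, and set $h_t=\mathbb E_tH(p_{\theta_t},q_{x_t})$.

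*Step 1: privacy bounds $\sum_th_t$.* The trajectories $\theta$ and $x$ are $k$ adjacency steps apart. By group privacy, their transcripts satisfy the DP inequality with parameters $k\epsilon$ and
$$\delta e^{k\epsilon}/\epsilon\le e^{-L/2}\le0.01 .$$
Let $\Lambda=\prod_tq_{x_t}(Y_t)/p_{\theta_t}(Y_t)$. Applying that inequality to the event $\{\Lambda<e^{-k\epsilon}/2\}$ shows that the event has probability at most $0.02$.

The square root of the $t$-th factor of $\Lambda$ has conditional mean $1-h_t/2\le e^{-h_t/2}$. Hence $\mathbb E[\sqrt\Lambda\,e^{\sum_th_t/2}]\le1$, and this variable exceeds $100$ with probability at most $0.01$. So with probability at least $0.97$,
$$\sum_th_t\le k\epsilon+\ln(2\cdot10^4)\le2L. \tag{3}$$

*Step 2: removing the second history.* Keep the past fixed. Let $x$ be uniform on the cube and let $v\sim\nu$ be independent of it. Put $D=\mathbb EH(p_x,p_{x+2kv})$. Since $\nu$ is symmetric and $\sqrt H$ is a metric,
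$$h_t=\tfrac12\mathbb E\big[H(p_{x+kv},q_x)+H(p_{x-kv},q_x)\big]\ge\tfrac14\mathbb EH(p_{x-kv},p_{x+kv}).$$
Translating $x$ gives $D\le4h_t+O(T^{-2})$.

*Step 3: one round.* Using the pseudoinverse of $\Gamma$ if necessary, define
$$\psi(z)=\sum_i\frac{\Pi_iz}{\sqrt{1+|\Pi_iz|^2/\rho_i^2}},\qquad M=\sum_i\sqrt{w_i}\,\Pi_i\Gamma^{-1/2}.$$
The map $\psi$ has bounded second derivatives, and $|\Pi_i\psi|\le\rho_i$. Its Jacobian $\psi'$ is symmetric and block diagonal. The eigenvalues of block $i$ lie between $(1+|\Pi_iz|^2/\rho_i^2)^{-3/2}$ and $1$.

Let $f(y)=\langle Mv,\psi((y-x)/\sigma)\rangle$. We estimate
$$I=\mathbb E\int f\,(p_{x+2kv}-p_x)$$
in two ways.

First, translate $x$ by $-2kv$ in the first term. Let $Z=(y-x)/\sigma$ with $y\sim p_x$, which is independent of $v$. Then
$$I=\mathbb E\langle Mv,\psi(Z+2kv/\sigma)-\psi(Z)\rangle+O(T^{-2})=\frac{2k}\sigma\,\mathbb E\operatorname{tr}\big(\psi'(Z)\Gamma M\big)+O(1/T).$$
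The matrix $\Gamma M=\sum_i\sqrt{w_i}\,\Pi_i\Gamma^{1/2}$ is positive semidefinite and block diagonal. Replacing the law of $x$ by that of $\theta_t$ costs $O(T^{-2})$. Therefore $I\ge(2k/\sigma)a_t-O(1/T)$.

Second, subtract from $f$ its mean under $p_x$, which does not change $I$. Use the identity
$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$$
and Cauchy–Schwarz to obtain
$$I\le2\sqrt{D\cdot\mathbb E\operatorname{Var}_{p_x}f}+O(D).$$
We have $M\Gamma M\preceq\sum_iw_i\Pi_i$, and each $\Pi_i\psi$ is a $1$-Lipschitz function of $\Pi_iz$ bounded by $\rho_i$. A variance is half the mean squared difference of two independent copies. It follows that $\mathbb E\operatorname{Var}_{p_x}f\le b_t/2+O(T^{-2})$.

Combining the two estimates with Step 2,
$$\frac{2k}\sigma a_t\le\sqrt{8b_th_t}+O(h_t)+O(1/T).$$

*Step 4: averaging.* On the event (3), Cauchy–Schwarz gives $(2k/\sigma)\bar a\le4\sqrt{\bar bL/T}+O(1/T)$. Since $\sigma=\sqrt{TL}/\epsilon$ and $k\epsilon\ge L/3$, this implies (2). ∎

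### C. Choosing the Goals

Lemma 3.3 bounds a second moment of $J_t$ from below, whereas the attacker gains a first moment. The next lemma converts one into the other with no loss in the number of blocks.

*Lemma 3.4:* Let $\mu$ be a measure of mass at most one. Let $X_0,\dots,X_{n-1}$ be functions with $0\le X_i\le2^{-i/2}R_i$, where $R_i>0$, and put $R^2=\sum_iR_i^2$. Suppose that $\int(\sum_i\beta_iX_i^2)^{1/2}d\mu\le B'$ for every probability vector $\beta$. Then
$$\sum_i2^{i/2}\int X_i^2\,d\mu\le5RB'.$$

*Proof:* We may assume $\mu\ne0$. Fix $\eta>0$. Choose $\beta$ to maximize the integral of $G=(\eta^2+\sum_i\beta_iX_i^2)^{1/2}$, and let $m=\int G\,d\mu\le B'+\eta$. The derivative toward the $i$-th vertex of the simplex is nonpositive, so
$$\int\frac{X_i^2}G\,d\mu\le\int\frac{\sum_l\beta_lX_l^2}G\,d\mu\le m .$$

Let $G^*$ be the decreasing rearrangement of $G$ on $(0,\infty)$, and put $\pi_i=2^{i/2}m/R$. The set $\{G>G^*(\pi_i)\}$ has measure at most $\pi_i$. Splitting the integral along this set,
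$$\int X_i^2\,d\mu\le mG^*(\pi_i)+2^{-i}R_i^2\pi_i .$$
Multiply by $2^{i/2}$ and sum over $i$. The result is at most $R\sum_i\pi_iG^*(\pi_i)+mR$.

The intervals $(\pi_i/\sqrt2,\pi_i]$ are disjoint, so
$$(1-2^{-1/2})\sum_i\pi_iG^*(\pi_i)\le\int_0^\infty G^*=m .$$
The total is thus at most $5mR$. Let $\eta\to0$. ∎

*Proof of Theorem 3.1:* Take $T$ large, and a defense with error at most $r\sigma$ and impact at most $B\sigma$. We use the inequality $(1+u)^{-3/2}\ge\max(0,1-3u/2)$ for $u\ge0$.

*The error bound.* Take $\nu$ from Lemma 3.2(a). Apply Lemma 3.3 with a single block, $w=1$ and $\rho=s=\operatorname{tr}\Gamma^{1/2}$. Put $m_t=\mathbb E_t\min(|Z_t|,2s)^2$. Then $b_t\le4m_t$, and (2) gives
$$s\Big(1-\frac{3\bar m}{2s^2}\Big)\le12\sqrt{\bar m}+o(1).$$
For large $T$ this forces $\sqrt{\bar m}\ge0.08s$. The differences $\min(|Z_t|,2s)^2-m_t$ are bounded martingale increments, so their average tends to zero in probability. Therefore
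$$\Pr\Big[\Big(\frac1T\sum_t|Z_t|^2\Big)^{1/2}\ge\frac{\sqrt{\Phi_1}}{13}\Big]\ge0.96. \tag{4}$$
In particular, $r\ge\sqrt{\Phi_1}/14$.

*The two draws differ in runs without an alarm.* Now take $\nu$, $S$ and the $n$ dyadic blocks from Lemma 3.2(b). Put
$$w_i=2^{-i/2},\qquad r_i^2=\frac1T\sum_t\mathbb E|\Pi_iZ_t|^2,\qquad\rho_i^2=30\,(r_i^2+r^2/n).$$
Then $\sum_i\rho_i^2\le60r^2$, and the $\rho_i$ stay in a fixed compact subset of $(0,\infty)$. Also $\bar a\le S$ and $\mathbb E\bar a\ge0.95S$.

With probability at least $0.47$, both (2) and $\mathcal N$ hold. Taking expectations on that event gives
$$0.42\,S\le6\sqrt{\mathbb E[\mathbf 1_{\mathcal N}\bar b]}+o(1). \tag{5}$$
Define a measure $\mu$ on $\mathbb R^d$, and functions $X_i$, by
$$\int F\,d\mu=\mathbb E\Big[\mathbf 1_{\mathcal N}\frac1T\sum_t\mathbb E_tF(J_t)\Big],\qquad X_i(z)=2^{-i/2}\min(|\Pi_iz|,2\rho_i).$$
Then $\mathbb E[\mathbf 1_{\mathcal N}\bar b]=\sum_i2^{i/2}\int X_i^2d\mu$.

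*The attack.* Fix a probability vector $\beta$. In the eigenbasis of $\Gamma$, let each coordinate of $u_t$ in block $i$ be $\pm(\beta_i2^{-i})^{1/2}$, with all signs independent and uniform. Then $|u_t|\le1$.

Run the best-of-two attack with these goals inside the experiment, and let $Z_t$ now refer to the report sent. The joint law of $(\omega,x,v,Y,\mathbf 1_{\mathcal N})$ is the honest one. In particular $\mu$ is unchanged, and the alarm probability averaged over $(\theta,u)$ is at most $\alpha$. By Cauchy–Schwarz for each $(\theta,u)$, and then Lemma 3.1,
$$\mathbb E\Big[\mathbf 1_{\mathcal N}\frac1T\sum_t\langle u_t,Z_t\rangle\Big]\le6B .$$

We have $\max(a,b)=(a+b)/2+|a-b|/2$ and $\mathbb Eu_t=0$. So the mean of $\langle u_t,Z_t\rangle$, given the past and the earlier goals, is
$$g_t=\frac12\mathbb E_t|\langle u_t,J_t\rangle|\ge\frac1{2\sqrt2}\,\mathbb E_t\Big(\sum_i\beta_iX_i(J_t)^2\Big)^{1/2}.$$
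Here we used Khintchine's inequality $\mathbb E|\sum_j\pm c_j|\ge(\sum_jc_j^2/2)^{1/2}$ [23].

The martingale average $\frac1T\sum_t(\langle u_t,Z_t\rangle-g_t)$ has $L^2$ norm at most $r/\sqrt T$. Hence, for every $\beta$,
$$\int\Big(\sum_i\beta_iX_i^2\Big)^{1/2}d\mu\le2\sqrt2\,\big(6B+r/\sqrt T\big)\le17B$$
once $T$ is large.

Apply Lemma 3.4 with $R_i=2\rho_i$, so that $R\le16r$. It gives $\mathbb E[\mathbf 1_{\mathcal N}\bar b]\le1360\,rB$. Letting $T\to\infty$ in (5) yields $(0.07S)^2\le1360\,rB$. Since $S^2\ge\Phi_2/8$, the theorem follows. ∎

## IV. Countermeasure: Designing an Optimal Defense

*Theorem 4.1:* Suppose $r^2\ge C_0\Phi_1$ and $rB\ge C_0\Phi_2$, where $C_0=64000$. For all large $T$ there is a defense with error at most $r\sigma$ such that:

1. the honest noise $Y_t-\theta_t$ is centered Gaussian and independent across rounds;
2. $P^{fa}=0$;
3. $U(\mathcal A)\le B\sigma$ for every attack, stealthy or not.

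### A. The Construction

Let $V',V''$ attain $\Phi_1,\Phi_2$, and put $V=2(V'^{-1}+V''^{-1})^{-1}$. This matrix is feasible, with $V\preceq2V'$ and $V\preceq2V''$. Hence $\operatorname{tr}V\le2\Phi_1$ and $\|V\|_{2,1}\le2\Phi_2$.

Let $E_i$ be the dyadic blocks of $V$, with projections $\Pi_i$, and let $V_i$ be the restriction of $V$ to $E_i$. Set
$$\kappa_i=\min(1,\,2^{i/2}B/r),\qquad\Sigma_i=1000\,\sigma^2V_i/\kappa_i .$$
Each round $t$ and block $i$ is handled independently.

**Challenge.** Publish a Poisson process on $E_i\times(0,\infty)$ with Lebesgue intensity. The *score* of a point $(y,h)$ is $z=\ln(h/\varphi(y))$, where $\varphi$ is the density of $N(\Pi_i\theta_t,\Sigma_i)$. Let $z_*$ be the least score.

**Mechanism.** Give each point an independent secret number $\zeta$ with density $f(x)=2\sin^2(\pi x)$ on $[0,1]$. Let $\Pi_iY_t$ be the location $y$ of the point that minimizes $z+\kappa_i\zeta$.

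**Detector.** Raise an alarm unless $\Pi_iY_t$ is the location of a point with $z\le z_*+\kappa_i$.

By the Poisson mapping and marking theorems [24], the numbers $e^z$ are the arrival times of a unit-rate Poisson process. The corresponding locations are independent $N(\Pi_i\theta_t,\Sigma_i)$ vectors, independent of those times. Conditioning on the first arrival gives
$$\mathbb E\,\#\{\text{points with }z_*<z\le z_*+s\}=e^s-1, \tag{6}$$
and this count has finite variance.

### B. Analysis

We first show that the bounded secret noise hides many small shifts.

*Lemma 4.1:* Let $\zeta$ have finitely many independent coordinates with density $f$, and let $|a|^2\le\epsilon^2/(200L)$. For every event $E$,
$$\Pr[\zeta\in E]\le e^\epsilon\Pr[\zeta+a\in E]+\delta/2+C_{\epsilon,\delta}\|a\|_\infty ,$$
where $C_{\epsilon,\delta}$ depends only on $\epsilon$ and $\delta$.

*Proof:* Let $W_m=\sqrt{f(\zeta_m-a_m)/f(\zeta_m)}-1$, and let
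$$H_m=H\big(f,f(\cdot-a_m)\big)\le a_m^2\int\big((\sqrt f)'\big)^2=\pi^2a_m^2 .$$
Then $\mathbb EW_m=-H_m/2$ and $\mathbb EW_m^2\le H_m$.

Put $s=2L/\epsilon\ge1$ and $\eta=1/(16s)$. We have $|W_m|\le\pi|a_m|/\sin(\pi\zeta_m)$ and $\Pr[\sin(\pi\zeta_m)<x]\le2x^3$. So the event $\mathcal G$ that all $W_m\ge-\eta$ fails with probability at most $2(\pi/\eta)^3|a|^2\|a\|_\infty$.

For $W\ge-\eta$, Taylor's theorem gives $(1+W)^{-2s}\le1-2sW+4s^2W^2$. The right side is positive for every real $W$. The privacy loss $\mathcal L=-2\sum_m\ln(1+W_m)$ therefore satisfies
$$\mathbb E[e^{s\mathcal L}\mathbf 1_{\mathcal G}]\le\prod_m(1+5s^2H_m)\le e^{5\pi^2s^2|a|^2}\le e^L .$$

Finally, $\Pr[\zeta\in E]-e^\epsilon\Pr[\zeta+a\in E]\le\mathbb E(1-e^{\epsilon-\mathcal L})_+$. Since $(1-e^{-x})_+\le e^{sx}/s$, the contribution of $\mathcal G$ is at most $e^{L-s\epsilon}/s=\delta/(2L)\le\delta/2$. ∎

*Proof of Theorem 4.1:*

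*Utility and false alarms.* The selected point has score at most $z_*+\kappa_i$, so there are no false alarms. Its rank depends only on the arrival times and the secret numbers, so its location is exactly $N(\Pi_i\theta_t,\Sigma_i)$. The mean squared error is
$$\sum_i\operatorname{tr}\Sigma_i\le1000\,\sigma^2\Big(\operatorname{tr}V+\sqrt2\,\frac rB\|V\|_{2,1}\Big)\le r^2\sigma^2 .$$

*Security.* Fix $u_1,\dots,u_T$ with $\sum_t|u_t|^2=T$. Let $m_{ti}$ be the largest value of $\langle u_t,y-\Pi_i\theta_t\rangle$ over the accepted locations $y$ in round $t$ and block $i$.

This is a maximum of independent centered Gaussians of variance
$$s_{ti}^2=(\Pi_iu_t)^\top\Sigma_i(\Pi_iu_t)\le1000\,\sigma^2|\Pi_iu_t|^2\lambda_{2^i}/\kappa_i .$$
Their number is independent of their values and, by (6), has mean at most $1+2\kappa_i$. From $\max_lG_l\le G_1+\sum_{l\ge2}(G_l-G_1)_+$ we get $\mathbb Em_{ti}\le2\kappa_is_{ti}$. Also $\mathbb Em_{ti}^2\le3s_{ti}^2$.

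By (1), $\sum_i\kappa_i\lambda_{2^i}\le4\Phi_2B/r$. Cauchy–Schwarz now gives
$$\sum_i\mathbb Em_{ti}\le2\sigma|u_t|\sqrt{4000\,\Phi_2B/r}\le\tfrac12B\sigma|u_t| .$$
The $m_{ti}$ are independent, so their sum has variance at most $3r^2\sigma^2T$. For every attack,
$$\frac1T\sum_t\big\langle u_t,\mathbb E[(Y_t^a-\theta_t)\mathbf 1_{\mathcal N}]\big\rangle\le\frac1T\,\mathbb E\Big(\sum_{t,i}m_{ti}\Big)_+\le\frac{B\sigma}2+r\sigma\sqrt{3/T}. \tag{7}$$
The supremum of the left side over $u$ is $U(\mathcal A)$. Thus $U(\mathcal A)\le B\sigma$ once $T\ge12r^2/B^2$.

*Privacy.* Fix adjacent $\theta,\theta'$. All estimates below are uniform over this pair. Compute scores under $\theta$, and write $z+\ell$ for the score of the same point under $\theta'$.

In round $t$ and block $i$, the shifts $\ell$ are independent $N(\mu_{ti}^2/2,\mu_{ti}^2)$ variables, independent of the scores. Here $\mu_{ti}=|\Sigma_i^{-1/2}\Pi_i(\theta_t-\theta'_t)|$. Since $V$ is feasible,
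$$\sum_i\frac{\mu_{ti}^2}{\kappa_i}\le\frac1{1000\,\sigma^2}. \tag{8}$$
In particular, $\mu_{ti}=O(T^{-1/2})$.

Let $\tau=T^{-1/4}$, and call a point a *contender* if $z\le z_*+\kappa_i+2\tau$. Call $\omega$ *regular* if, in every round and block,

- every contender has $|\ell|\le\tau$, and
- every other point has $z+\ell>z_*+\kappa_i+\tau$.

In a given round and block, (6) shows that the expected number of contenders violating the first condition is $O(\Pr[|\ell|>\tau])$. The expected number of points violating the second is
$$\mathbb E\big(e^{\kappa_i+\tau-\ell}-e^{\kappa_i+2\tau}\big)_+\le e^{\kappa_i+\tau}\,\mathbb E\big[e^{-\ell}\mathbf 1_{\ell<-\tau}\big]=e^{\kappa_i+\tau}\Pr[\ell>\tau].$$
Both are $e^{-\Omega(\sqrt T)}$, so $\omega$ is regular with probability $1-o(1)$.

For regular $\omega$, the selected point is a contender under both trajectories. A block with a single contender therefore gives the same report under both. Collect the contenders of all remaining blocks, over all rounds, and give each the coordinate $\ell/\kappa_i$ of a vector $a$. Given $\omega$, the reports under $\theta$ are a function of the secret vector $\zeta$ of these points. The reports under $\theta'$ are the same function of $\zeta+a$. Moreover, $\|a\|_\infty=O(\tau)$.

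By (6), a block contributes on average at most $2(e^{\kappa_i+2\tau}-1)\le4\kappa_i$ coordinates when $T$ is large. With (8),
$$\mathbb E|a|^2\le\sum_{t,i}\frac{4\mu_{ti}^2+\mu_{ti}^4}{\kappa_i}\le\frac{\epsilon^2}{250L}+o(1).$$
The quantity $|a|^2$ is a sum of $O(T)$ independent terms, each with second moment $O(T^{-2})$. By Chebyshev's inequality, $|a|^2\le\epsilon^2/(200L)$ with probability $1-o(1)$.

Apply Lemma 4.1 conditionally on $\omega$, and average. The DP inequality holds with additive term $\delta/2+o(1)$, which is at most $\delta$ for large $T$. ∎

*Remark 4.1:* The expected number of accepted reports in any set is $e^{\sum_i\kappa_i}$ times the honest probability of that set. So if an attack never raises an alarm, the law of each report has Kullback–Leibler divergence at most $\sum_i\kappa_i$ from the honest law. Our detector thus enforces the type of constraint that [1, Section III] places on the attacker.

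## V. Extensions to Weaker Defenders

### A. No Public Randomness

*Theorem 5.1:* Without a challenge, every achievable pair has $\min(r,B)\ge\sqrt{\Phi_1}/170$. Every pair with $\min(r,B)\ge8\sqrt{\Phi_1}$ is achievable.

*Proof:* Draw $(\theta,Y)$ from the experiment that gave (4). Let $\mathcal A$ be the deterministic attack that replays $Y$. Its average alarm probability is at most $\alpha$. Its payoff is its probability of acceptance times the root-mean-square deviation of $Y$ from $\theta$. By Lemma 3.1 and (4),
$$6B\ge\mathbb E\Big[\mathbf 1_{\mathcal N}\Big(\frac1T\sum_t|Z_t|^2\Big)^{1/2}\Big]\ge0.46\cdot\frac{\sqrt{\Phi_1}}{13}.$$
The bound on $r$ was shown after (4).

For achievability, let $V$ attain $\Phi_1$, with eigenpairs $(\lambda_j,e_j)$. Release
$$Y_t=\theta_t+15\sigma\sum_j\sqrt{\lambda_j}\,\big(\zeta_{tj}-\tfrac12\big)e_j ,$$
with independent $\zeta_{tj}$ of density $f$. Passing to an adjacent trajectory shifts $\zeta$ by a vector $a$ with $|a|^2\le\epsilon^2/(225L)$ and $\|a\|_\infty=o(1)$. Lemma 4.1 gives privacy for large $T$. Every honest report is within $8\sigma\sqrt{\Phi_1}$ of its reading, and the detector rejects anything farther away. ∎

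### B. Detectors That Use Predictions

Practical detectors compare reports with predictions. Suppose the detector has only values $\hat\theta_t$, fixed independently of $\omega$, with $|\hat\theta_t-\theta_t|$ bounded independently of $T$.

*Corollary 5.1:* For such a detector, Theorem 4.1 holds with $P^{fa}=o(1)$ in place of $P^{fa}=0$.

*Proof:* Keep the mechanism, and accept exactly the contenders computed from $\hat\theta$. The regularity estimate used only $\mu_{ti}=O(T^{-1/2})$, so it applies to the pair $(\hat\theta,\theta)$. Hence an honest run is accepted with probability $1-o(1)$.

For large $T$, the mean number of accepted points in a block is still at most $1+2\kappa_i$. So (7) holds with $\hat\theta$ in place of $\theta$. Returning to $\theta$ adds $O(1)=o(\sigma)$. ∎

## VI. Case Studies

We evaluate the region for open-loop versions of the two applications in [1]. Optimal values are stated up to absolute constants, in units of $\sigma$, for long horizons.

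**Smart metering.** One aggregate is released per round, and a household changes it by at most one unit. Then $K=[-1,1]$ and $\Phi_1=\Phi_2=1$.

**Traffic counts.** There are $d$ loop detectors, and in each round a vehicle is counted by at most one of them. Unlike the freeway study in [1], we let a vehicle remain in the network throughout. Then $K=\{0,\pm e_1,\dots,\pm e_d\}$, and $V=I$ is feasible. Every feasible $V$ has $\operatorname{tr}V^{-1}\le d$, so at least half of its eigenvalues are at least $1/2$. Hence $\Phi_1\asymp d$ and $\Phi_2\asymp\sqrt d$.

| | Least error | Least impact, no challenge | Least impact with a challenge, at error $r$ |
|---|---|---|---|
| Smart metering | $1$ | $1$ | $1/r$ |
| Traffic counts | $\sqrt d$ | $\sqrt d$ | $\sqrt d/r$ |

For traffic counts, the challenge reduces the impact by a factor of order $\sqrt d$ while the error stays within a constant factor of optimal. Permitting more error then reduces the impact in proportion.

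## VII. Related Work

The closest work is [1], which supplies the problem, the payoff, the adjacency relation and the definition of stealth. Farokhi and Mohajerin Esfahani [3] prove a product law between privacy and security for additive noise and additive bias. Katewa et al. [4] and Hayati et al. [5] study privacy against detection performance for Gaussian mechanisms in dynamical systems. Bai et al. [6] bound the effect of attacks with a Kullback–Leibler budget. These works restrict the form of the noise or of the attack. We know of no earlier result that is tight over all real-time mechanisms, detectors and attacks.

Cheu, Smith and Ullman [7] study manipulation by a fraction of the users of a local protocol, and use public randomness to limit it. Verifiable DP [8] addresses dishonest noise by cryptographic means. Our bounds concern unconditional security with no shared secret.

Our mechanism builds on the Poisson functional representation of Li and El Gamal [9]. Liu et al. [10] made that representation private by randomizing the selected point, in order to compress reports. Their selection rule can pick any point, so checking it requires false alarms. We use a bounded window, and our analysis over many rounds shows that the noise need only grow as the inverse square root of its width.

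Several other ingredients have precedents. Rounding and dithering have been used to save random bits in DP [11]–[13]. Rinberg et al. [14] check sampled outputs against a shared seed to limit steganography. Charging privacy only for ambiguous rounds is the idea behind the between-thresholds algorithm [15]. The squared-sine density minimizes Fisher information on an interval and was used for privacy in [16]. Bounded noise for many queries is studied in [17].

The best-of-two rule is one round of the tournament sampling used for watermarking in [18]. Extracting the factor $\sqrt L$ through group privacy follows Steinke and Ullman [19]. The quantity $\Phi_1$ is a standard factorization norm [20], and Cramér–Rao-type arguments for it appear in [21]. The first step of Lemma 3.4 is Maurey's change of density [22].

## VIII. Conclusions

For long real-time streams under approximate DP, we determined the trade-off among privacy, error and undetected bias up to absolute constants. Without public randomness, the vulnerability identified in [1] affects every mechanism. With public randomness, privacy constrains only the error and the product of error and bias, so a defender can accept more zero-mean noise in exchange for less adversarial bias.

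Our constants are large, and the required horizon depends on all the parameters. We make no claim about efficient sampling in high dimension. Pure DP, closed-loop readings, and detectors whose prediction error is comparable to the noise remain open.

## References

[1] J. Giraldo, A. A. Cardenas, M. Kantarcioglu, and J. Katz, "Adversarial classification under differential privacy," *NDSS*, 2020.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] F. Farokhi and P. Mohajerin Esfahani, "Security versus privacy," arXiv:2008.04477.

[4] V. Katewa, R. Anguluri, and F. Pasqualetti, "On a security vs privacy trade-off in interconnected dynamical systems," arXiv:2006.13416.

[5] H. Hayati et al., "Privacy-preserving anomaly detection in stochastic dynamical systems: Synthesis of optimal Gaussian mechanisms," arXiv:2211.03698.

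[6] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, 2017.

[7] A. Cheu, A. Smith, and J. Ullman, "Manipulation attacks in local differential privacy," *IEEE Symposium on Security and Privacy*, 2021.

[8] A. Biswas and G. Cormode, "Verifiable differential privacy," arXiv:2208.09011.

[9] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Transactions on Information Theory*, 2018.

[10] Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li, "Universal exact compression of differentially private mechanisms," *NeurIPS*, 2024.

[11] C. L. Canonne, F. E. Su, and S. P. Vadhan, "The randomness complexity of differential privacy," *ITCS*, 2025.

[12] S. Ghentiyala, P. Kamath, R. Kumar, and P. Manurangsi, "Overcoming the randomness-utility trade-off in answering differentially private linear queries," arXiv:2609.02880.

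[13] N. P. Kalinin and R. Pagh, "Dithered Gaussian mechanism for randomness-efficient differential privacy," arXiv:2607.06320.

[14] R. Rinberg, A. Karvonen, A. Hoover, D. Reuter, and K. Warr, "Verifying LLM inference to detect model weight exfiltration," arXiv:2511.02620.

[15] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," *SODA*, 2017.

[16] F. Farokhi and H. Sandberg, "Ensuring privacy with constrained additive noise by minimizing Fisher information," *Automatica*, 2019.

[17] Y. Dagan and G. Kur, "A bounded-noise mechanism for differential privacy," *COLT*, 2022.

[18] S. Dathathri et al., "Scalable watermarking for identifying large language model outputs," *Nature*, 2024.

[19] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *Journal of Privacy and Confidentiality*, 2016.

[20] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," *STOC*, 2020.

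[21] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," *ITCS*, 2024.

[22] B. Maurey, "Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$," *Astérisque*, vol. 11, 1974.

[23] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, 1976.

[24] J. F. C. Kingman, *Poisson Processes*. Oxford University Press, 1993.
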